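# On the Schur–Horn Problem for the Matrix Pairs Generated by the Block Jacobi Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The block Jacobi method for $Ax=\lambda Bx$, with real symmetric $A$ and positive definite $B$, keeps the diagonal blocks of $A$ diagonal and those of $B$ equal to the identity, and it never decreases $\det B$. We ask how large $\det B$ can be when the eigenvalues of such a pair and the diagonal of $A$ are prescribed, and we find the exact maximum for every block partition. Its negative logarithm is an integral, over real shifts $t$, of the largest violations of the block Schur–Horn inequalities by the reciprocal distances from $t$ to the data. For blocks of order one and matrices of order at least three, we describe all possible triples of spectrum, diagonal and determinant. We also characterize the symmetric $C^1$ functions $\varphi$ for which $\log\det B+\varphi(\operatorname{diag}A)$ never decreases along the method, and show that the sorted diagonal has a limit under every pivot strategy.

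**Keywords** generalized eigenvalue problem · block Jacobi method · Schur–Horn theorem · Horn inequalities

**Mathematics Subject Classification** 65F15 · 15A42 · 15A22

## 1 Introduction

We study the diagonal elements of the matrices that a block Jacobi method generates for the positive definite generalized eigenvalue problem (PGEP)

$$Ax=\lambda Bx,\qquad x\ne0 .$$

Here $A$ and $B$ are real symmetric of order $n$, and $B$ is positive definite.

The convergence of Jacobi methods for the PGEP has been studied in [6] for element-wise methods and in [7] for block methods, using the theory of [8] (see also [1]). These methods keep the diagonal of $B$ equal to one, so the diagonal elements $d_i$ of $A$ are the current approximations of the eigenvalues $\lambda_j$. A key step of Hari's proof in [7] is that $\det B$ does not decrease. Determinants and related potentials also appear in the analyses [3], [4].

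If $B=I$, the relation between $d$ and $\lambda$ is completely known. By the theorems of Schur [16] and Horn [9], $d$ can be any vector majorized by $\lambda$. For diagonal blocks, the answer follows from the solution of Horn's problem [10], [11], [5]; see [13]. If $B\ne I$, even the trace identity fails. To our knowledge, the question of what replaces these theorems has not been asked. The proof in [7] suggests a precise form for it: *given $d$ and $\lambda$, how large can $\det B$ be?* The classical theorems decide when the answer is one.

In this paper we answer the question for all data and all block partitions (Theorem 3.9). For blocks of order one, the answer is particularly simple (Theorem 4.1). If $n\ge3$ and all $d_i\in[\lambda_{\min},\lambda_{\max}]$, then a pair with $\det B=\delta>0$ exists if and only if

$$\delta\prod_j g(\lambda_j)\le\prod_i g(d_i)\quad\text{for every positive concave } g \text{ on }[\lambda_{\min},\lambda_{\max}].$$

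We then obtain an analogue of the Schur–Ostrowski criterion [14] for the monotone quantities of the method. We also show that the sorted diagonal converges for arbitrary pivot strategies. For the standard element-wise Jacobi method, convergence of the diagonal under arbitrary orderings is due to Mascarenhas [15].

The paper has five sections. Section 2 introduces the pairs and the inequalities. Section 3 proves the formula for the largest determinant. Section 4 treats blocks of order one and the monotone quantities. Section 5 lists open problems.

## 2 Normalized Pairs and the Block Jacobi Method

Let $\pi=(n_1,\dots,n_m)$ be a partition of $n$. It divides $\{1,\dots,n\}$ into consecutive sets $N_1,\dots,N_m$. For $i\in N_r$, let $p(i)\in\{1,\dots,n_r\}$ be the position of $i$ in $N_r$. A vector is *$\pi$-ordered* if it is nonincreasing on each $N_r$.

A real symmetric pair $(A,B)$ is *normalized* if $B$ is positive definite, each $B_{rr}=I_{n_r}$, and each $A_{rr}$ is diagonal. We write $\lambda_1\ge\dots\ge\lambda_n$ for its eigenvalues and $d$ for the diagonal of $A$. Permutations inside the blocks make $d$ $\pi$-ordered.

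The block Jacobi method of [7] generates normalized pairs $(A^{(k)},B^{(k)})$. In step $k$, the pivot strategy selects two blocks, which define the pivot submatrices $\hat A^{(k)}$, $\hat B^{(k)}$. A kernel algorithm finds a congruence that makes $\hat A^{(k)}$ diagonal and $\hat B^{(k)}$ the identity, and this congruence is applied to the whole pair. By Hadamard's inequality,

$$\det B^{(k)}\le\det B^{(k+1)}=\det B^{(k)}/\det\hat B^{(k)}\le1. \tag{2.1}$$

Let $\Lambda=\operatorname{diag}(\lambda)$. The normalized pairs with data $(d,\lambda)$ are exactly the pairs

$$A=X^T\Lambda X,\quad B=X^TX,\qquad X_r^TX_r=I_{n_r},\quad X_r^T\Lambda X_r=\operatorname{diag}(d_i)_{i\in N_r}, \tag{2.2}$$

where $X=[X_1,\dots,X_m]=[x_1,\dots,x_n]$ is nonsingular. For $\pi$-ordered $d$, Cauchy interlacing gives

$$d_i\in K_i:=[\lambda_{p(i)+n-n_r},\ \lambda_{p(i)}],\qquad i\in N_r. \tag{2.3}$$

We denote by $\Delta_\pi(d,\lambda)$ the largest $\det B$ over the normalized pairs with data $(d,\lambda)$, and set it to zero if there is no such pair. The maximum exists because the matrices $X$ with unit columns form a compact set.

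### 2.1 Admissible Index Pairs

Let $I,J\subseteq\{1,\dots,n\}$ with $|I|=|J|$. We call $(I,J)$ *admissible* if

$$\sum_{i\in I}\xi_i\le\sum_{j\in J}y_j \tag{2.4}$$

holds for every real symmetric $S$ of order $n$. Here $y$ is the nonincreasing spectrum of $S$, and $\xi$ is the $\pi$-ordered list of eigenvalues of its diagonal blocks. The set of admissible pairs is finite and depends only on $\pi$.

For any $\pi$-ordered $d$ and nonincreasing $\lambda$, define

$$D^+(t)=\max\Big\{\sum_{i\in I}\frac1{t-d_i}-\sum_{j\in J}\frac1{t-\lambda_j}\ :\ (I,J)\text{ admissible},\ \lambda_j<t\text{ for all }j\in J\Big\},$$

$$D^-(t)=\max\Big\{\sum_{i\notin I}\frac1{d_i-t}-\sum_{j\notin J}\frac1{\lambda_j-t}\ :\ (I,J)\text{ admissible},\ \lambda_j>t\text{ for all }j\notin J\Big\}.$$

A fraction with nonpositive denominator is read as $+\infty$. The empty pair and the full pair are admissible, so $D^\pm\ge0$. Put

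$$\Gamma_\pi(d,\lambda)=\int_{-\infty}^{\infty}\big(D^+(t)+D^-(t)\big)\,dt\in[0,\infty].$$

Subtracting (2.4) from the trace identity and replacing $S$ by $-S$ shows that $D^-(t)$ equals $D^+(-t)$ for the reordered data $(-d,-\lambda)$. We refer to this symmetry as *reflection*.

Let $\tau=(\lambda_{\lceil n/2\rceil}+\lambda_{\lfloor n/2\rfloor+1})/2$ be the median of $\lambda$.

**Lemma 2.1** *(i) Let $(I,J)$ be admissible. Then $\max K_i\le\max_{j\in J}\lambda_j$ for $i\in I$, and $\min K_i\ge\min_{j\notin J}\lambda_j$ for $i\notin I$.*

*(ii) If (2.3) holds, then $D^+(t)=0$ for $t\le\tau$, and $D^-(t)=0$ for $t\ge\tau$.*

*Proof* By reflection, it suffices to prove the first half of each assertion. Apply (2.4) to a diagonal matrix with $p\le n_r$ ones in block $r$ and zeros elsewhere. This gives

$$\#\{i\in I\cap N_r:p(i)\le p\}\le\#\{j\in J:j\le p\}. \tag{2.5}$$

Hence $\min J\le p(i)$ for $i\in I$, which proves (i).

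Suppose $J\neq\emptyset$ and $\lambda_j<t\le\tau$ for all $j\in J$. Then $\min J>n/2$, so every block that meets $I$ has order greater than $n/2$. Thus $I$ lies in one block. List $I$ and $J$ increasingly. By (2.5), $j_l\le p(i_l)$, so $d_{i_l}\le\lambda_{j_l}$ for all $l$. This proves (ii). □

## 3 The Largest Determinant

Our goal is the identity $\Delta_\pi=\exp(-\Gamma_\pi)$. We first recall the published results on which the proof rests.

For a complete flag $F_1\subset\dots\subset F_n=\mathbb C^n$ and a set $I=\{i_1<\dots<i_k\}$, the Schubert variety $\Omega_I(F)$ consists of the $k$-dimensional subspaces $W$ with $\dim(W\cap F_{i_l})\ge l$ for all $l$. Suppose $F$ is a flag of eigenvectors of a Hermitian matrix with eigenvalues $y_1\ge\dots\ge y_n$. The Hersch–Zwahlen lemma [5, §6] states that the compression of that matrix to any $W\in\Omega_I(F)$ has trace at least $\sum_{i\in I}y_i$.

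**Theorem 3.1** (Klyachko [10]; for the real case see [5]) *Let $\alpha^{(0)},\dots,\alpha^{(m)}\in\mathbb R^n$ be nonincreasing vectors whose entries have total sum zero. Suppose $\sum_r\sum_{i\in I_r}\alpha_i^{(r)}\le0$ whenever $I_0,\dots,I_m$ are sets of equal size whose Schubert varieties have a common point for every choice of $m+1$ flags. Then there are real symmetric matrices with these spectra and with sum zero.*

We also use a theorem of Lewis [12]. If $f$ is a symmetric $C^1$ function on an open symmetric subset of $\mathbb R^k$, then $f$ of the spectrum is a differentiable function of a symmetric matrix. Its gradient at $\operatorname{diag}(d)$ is $\operatorname{diag}(\nabla f(d))$.

**Definition 3.2** Let $\ell(s)=\alpha s+\beta$. A normalized pair is *$\ell$-diagonal* if $\alpha A+\beta B$ is a positive definite diagonal matrix. A normalized pair is *split* if, after a symmetric permutation, it is a direct sum of $\ell_a$-diagonal pairs $(A_a,B_a)$. The functions $\ell_a$ may differ. Each summand inherits a partition from $\pi$, with empty blocks allowed.

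For an $\ell$-diagonal pair, $\ell$ is positive on the convex hull of the spectrum, and (2.2) gives

$$U=\ell(\Lambda)^{1/2}X\operatorname{diag}(\ell(d_i))^{-1/2}\ \text{ is orthogonal},\qquad \det B=\frac{\prod_i\ell(d_i)}{\prod_j\ell(\lambda_j)}. \tag{3.1}$$

We prove the upper bound for split pairs first, and then reduce the general case to them.

**Lemma 3.3** *Every split pair satisfies $\Gamma_\pi(d,\lambda)\le-\log\det B$.*

*Proof* If $\ell_a$ is strictly decreasing, let $t_a$ be its zero. It lies above the spectrum of the summand. For $t>t_a$, put

$$w_a(t)=\sum\frac1{t-d_i}-\sum\frac1{t-\lambda_j},$$

with the sums taken over the data of that summand. By (3.1), $\int_{t_a}^\infty w_a\,dt=-\log\det B_a$.

Fix $t$ that is not an eigenvalue. Call a summand *active* if $\ell_a$ is strictly decreasing and $t_a<t$. We claim that

$$D^+(t)\le\sum_{a\text{ active}}w_a(t). \tag{3.2}$$

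Choose $t'<t$ so that $[t',t]$ contains no eigenvalue. For $\gamma>0$, define an increasing $C^1$ function $h$ by

$$h(s)=\frac1{t-s}\quad(s\le t'),\qquad h(s)=h(t')+h'(t')\,\frac{e^{\gamma(s-t')}-1}{\gamma}\quad(s\ge t').$$

Let $C_a$ be the convex hull of the spectrum of summand $a$. For $s\le t'$, we have $\ell_a(s)h(s)=\ell_a(t)/(t-s)+\text{const}$.

If $a$ is active, then $C_a\subset(-\infty,t')$ and $\ell_a(t)<0$. Hence $\ell_ah$ is concave on $C_a$.

If $a$ is inactive and $C_a$ meets $(-\infty,t')$, then $\ell_a(t)\ge0$. Moreover, $(\ell_ah)''=h'\,(\gamma\ell_a+2\ell_a')$ on $(t',\infty)$. So, for large $\gamma$, the function $\ell_ah$ is convex on $C_a$ for every inactive $a$.

We now combine Jensen's inequality with the minimax principle, as in [2]. Let $S_a=U_a^Th(\Lambda_a)U_a$, with $U_a$ from (3.1). Take a unit vector $v$ supported in one block of the summand, and put

$$c=\operatorname{diag}(\ell_a(d_i))^{1/2}v,\qquad z=X_av,\qquad \rho=\sum_i v_i^2d_i .$$

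Then $\|z\|=1$, $z^T\Lambda_az=\rho$, and

$$\frac{c^TS_ac}{c^Tc}=\frac{z^T(\ell_ah)(\Lambda_a)z}{\ell_a(\rho)} .$$

This quotient is at least $h(\rho)$ for inactive $a$, and at most $h(\rho)$ for active $a$. Apply the Courant–Fischer theorem with coordinate subspaces. In the first case, the ordered eigenvalues of each diagonal block of $S_a$ are at least the corresponding $h(d_i)$. In the second case they are at most these numbers, and taking traces shows that the total shortfall is $w_a(t)$.

Assemble the $S_a$ into one matrix $S$, using the original indices. Its spectrum is $h(\lambda)$, and the eigenvalues $\xi_i$ of its diagonal blocks can be listed so that

$$\sum_i(h(d_i)-\xi_i)_+=\sum_{a\text{ active}}w_a(t).$$

Since $h(d)$ is $\pi$-ordered and $s\mapsto s_+$ is convex, sorting $\xi$ inside the blocks does not increase the left side.

Let $(I,J)$ compete in the definition of $D^+(t)$. By Lemma 2.1(i), all $d_i$ with $i\in I$ and all $\lambda_j$ with $j\in J$ lie below $t'$. By (2.4), the value of this pair is

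$$\sum_Ih(d_i)-\sum_Jh(\lambda_j)\le\sum_I(h(d_i)-\xi_i).$$

This proves (3.2).

Integration bounds $\int D^+$ by the sum of $-\log\det B_a$ over the strictly decreasing $\ell_a$. By reflection, $\int D^-$ is bounded by the same sum over the strictly increasing $\ell_a$. For constant $\ell_a$, we have $B_a=I$. □

Let $\mathcal D$ be the compact set of vectors whose $\pi$-ordered rearrangement satisfies (2.3).

**Lemma 3.4** *Let $\varphi$ be $C^1$ near $\mathcal D$ and invariant under permutations inside the blocks. Suppose*

$$1+(d_i-\tau)\,\partial_i\varphi(d)>0,\qquad d\in\mathcal D,\quad 1\le i\le n. \tag{3.3}$$

*Then $\log\det B+\varphi(d)$ attains its maximum over the normalized pairs with spectrum $\lambda$ at a split pair.*

*Proof* Consider the compact set of all $X$ with $X_r^TX_r=I$ for every $r$. On it, maximize $\det(X)^2e^{\varphi}$, where $\varphi$ is evaluated at the eigenvalues of the matrices $X_r^T\Lambda X_r$. A maximizer is nonsingular. After multiplying it by a block diagonal orthogonal matrix, we may assume (2.2).

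Let $g_i=\partial_i\varphi(d)$, and let $u_i$ be column $i$ of $X^{-T}$. For $i\in N_r$, replace $x_i$ by $x_i\cos\varepsilon+v\sin\varepsilon$, where $v$ is a unit vector orthogonal to the range of $X_r$. By Lewis's theorem, stationarity gives $v^T(u_i+g_i\Lambda x_i)=0$. Thus $u_i+g_i\Lambda x_i$ lies in the range of $X_r$. Multiplying by $X_r^T$ shows that it equals $(1+g_id_i)x_i$. Therefore

$$x_j^T\ell_i(\Lambda)x_i=\delta_{ij}\quad\text{for all } i,j,\qquad\text{where }\ell_i(s)=1+g_i(d_i-s). \tag{3.4}$$

By (3.3), $\ell_i(\tau)>0$. Group the indices according to the function $\ell_i/\ell_i(\tau)$. If $i$ and $j$ belong to different groups, then $\ell_i$ and $\ell_j$ are linearly independent, and (3.4) forces $a_{ij}=b_{ij}=0$. On a group with common function $\ell$, the submatrix of $X^T\ell(\Lambda)X$ is $\operatorname{diag}(1/\ell_i(\tau))$. So the pair is split. □

**Lemma 3.5** *Every normalized pair satisfies $\Gamma_\pi(d,\lambda)\le-\log\det B$.*

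*Proof* Denote the given pair by $(A^\circ,B^\circ)$ and its $\pi$-ordered diagonal by $d^\circ$. For $\eta>0$, let $T$ be the set of $t\ne\tau$ with $|t|\le1/\eta$ and $\min_j|t-\lambda_j|\ge\eta$.

For $t\in T$, let $I_t$, $J_t$ be the sets of summation in a maximizer for $d^\circ$. We use $D^+(t)$ if $t>\tau$, and $D^-(t)$ if $t<\tau$. Taking the first maximizer in a fixed list makes this choice measurable. For $\pi$-ordered $d$, define

$$\varphi(d)=\int_T\Big(\sum_{i\in I_t}\frac1{|t-d_i|}-\sum_{j\in J_t}\frac1{|t-\lambda_j|}\Big)dt=\sum_if_i(d_i)+\text{const}.$$

Let $T_i^+$ and $T_i^-$ be the parts of $\{t\in T:i\in I_t\}$ above and below $\tau$. By Lemma 2.1(i), $T_i^+$ lies at least $\eta$ above $K_i$, and $T_i^-$ lies at least $\eta$ below $K_i$. Consequently

$$\varphi(d)\le\Gamma_\pi(d,\lambda)\quad\text{whenever (2.3) holds}. \tag{3.5}$$

Also, $f_i$ is smooth on the closed $\eta/2$-neighbourhood of $K_i$, where

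$$f_i'(s)=\int_{T_i^+}\frac{dt}{(t-s)^2}-\int_{T_i^-}\frac{dt}{(t-s)^2}.$$

Since $T$ is bounded, $f_i'(s)<1/(\tau-s)$ for $s<\tau$, and $f_i'(s)>-1/(s-\tau)$ for $s>\tau$. By compactness, there is $c>0$ with $1+(s-\tau)f_i'(s)\ge c$ on these neighbourhoods.

Extend $\varphi$ to a neighbourhood of $\mathcal D$ by symmetry inside the blocks. The extension is locally Lipschitz with bounded gradient, and the left side of (3.3) is at least $c$ almost everywhere. Convolve it with a smooth radial probability density of small radius $\varepsilon$. The resulting function $\varphi_\varepsilon$ satisfies the hypotheses of Lemma 3.4, and $\varphi_\varepsilon=\varphi+O(\varepsilon)$ uniformly on $\mathcal D$.

For a split maximizer $(A,B)$ associated with $\varphi_\varepsilon$, relation (3.5) and Lemma 3.3 give

$$\log\det B^\circ+\varphi(d^\circ)\le\log\det B+\varphi(d)+O(\varepsilon)\le O(\varepsilon).$$

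By Lemma 2.1(ii), $\varphi(d^\circ)=\int_T(D^++D^-)\,dt$ for the data $(d^\circ,\lambda)$. Let $\varepsilon\to0$ and then $\eta\to0$. □

To construct a pair that attains this bound, we use filtered spaces, as in [10] and [5, §7]. Let $M=M_1\oplus\dots\oplus M_m$ be a complex vector space with $\dim M_r=n_r$. A subspace $W$ is *graded* if $W=\bigoplus_r(W\cap M_r)$. Choose a basis $(f_i)_{i\in N_r}$ of each $M_r$ and a basis $(e_j)$ of $M$. They define two filtrations,

$$F^s=\operatorname{span}\{f_i:d_i\ge s\},\qquad E_s=\operatorname{span}\{e_j:\lambda_j\le s\}.$$

We call $M$ a *filtered space*. The jumps of the two filtrations, counted with multiplicity, are its *$d$-weights* and *$\lambda$-weights*.

A graded subspace $W$ and the quotient $M/W$ inherit both filtrations, and their weights together are those of $M$. All quotients below are taken by graded subspaces. Summing over the weights of $M$, put

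$$\deg M=\sum d_i-\sum\lambda_j,\qquad \deg_tM=\sum\frac1{t-d_i}-\sum\frac1{t-\lambda_j}.$$

The second quantity is defined for $t$ above all $\lambda$-weights, with the convention of Section 2.1.

A normalized pair *realizes* $M$ if its eigenvalues are the $\lambda$-weights and each $A_{rr}$ carries the $d$-weights of $M_r$. The direct sum of realizations of $W$ and $M/W$, with the indices regrouped by blocks, realizes $M$.

**Lemma 3.6** *The bases can be chosen so that the weights of every graded subspace are $(d_i)_{i\in I}$ and $(\lambda_j)_{j\in J}$ for an admissible pair $(I,J)$.*

*Proof* Let $F^{(r)}$ be the flag of $M_r$ given by $(f_i)_{i\in N_r}$, and let $E'$ be the flag given by $e_n,\dots,e_1$. Fix $(I,J)$ with $|I|=|J|$. Consider the tuples of flags for which some graded $W$ satisfies

$$W\cap M_r\in\Omega_{p(I\cap N_r)}(F^{(r)})\quad(1\le r\le m),\qquad W\in\Omega_{n+1-J}(E'). \tag{3.6}$$

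They form a Zariski closed set, because Grassmannians are projective.

Suppose this set contains all tuples. Take eigenvector flags of the diagonal blocks of a symmetric $S$, and an eigenvector flag of $-S$. The trace of $S$ on $W$ is the sum of its traces on the spaces $W\cap M_r$. Hence the Hersch–Zwahlen lemma gives (2.4), and $(I,J)$ is admissible.

So each inadmissible pair defines a proper closed subset of an irreducible variety. Choose flags outside these finitely many subsets. Every graded $W$ satisfies (3.6) for its own sets of jumps, which must then form an admissible pair. □

**Lemma 3.7** *(i) If $\deg M=0$ and $\deg W\le0$ for all graded $W$, then $M$ has a realization with $B=I$.*

*(ii) Let $\theta$ exceed all weights of $M$. If $\deg_\theta M=0$ and $\deg_\theta W\le0$ for all graded $W$, then $M$ has a realization with $\det B=\prod(\theta-d_i)/\prod(\theta-\lambda_j)$.*

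*Proof* In case (i), let $h(s)=s+c$, with $c$ so large that $h$ is positive on the weights. In case (ii), let $h(s)=1/(\theta-s)$.

For $r\ge1$, let $\alpha^{(r)}$ consist of $(h(d_i))_{i\in N_r}$ followed by zeros, and extend $F^{(r)}$ to a complete flag of $M$. Let $\alpha^{(0)}=(-h(\lambda_n),\dots,-h(\lambda_1))$, with the flag $E'$.

Given $I_0,\dots,I_m$ as in Theorem 3.1, take $W$ in the intersection of their Schubert varieties, and put $W'=\bigoplus_r(W\cap M_r)$. The terms of Klyachko's sum with $r\ge1$ add up to at most the sum of $h$ over the $d$-weights of $W'$. The terms with $r=0$ add up to at most the sum of $-h$ over the $\lambda$-weights of $W$. Since $h>0$, replacing $W$ by $W'$ can only increase the latter sum. The hypothesis for $W'$ now shows that Klyachko's inequality holds.

Thus there are real symmetric $S_1,\dots,S_m$ with spectra $\alpha^{(1)},\dots,\alpha^{(m)}$ whose sum has spectrum $h(\lambda)$. Let $H=\operatorname{diag}(h(d_i))$. Write $S_r=G_rG_r^T$ with $G_r^TG_r=H_{rr}$, and set $G=[G_1,\dots,G_m]$ (cf. [13]). Then $S=G^TG$ has spectrum $h(\lambda)$ and diagonal blocks $H_{rr}$.

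In case (i), take $(S-cI,I)$. In case (ii), take $B=H^{-1/2}SH^{-1/2}$ and $A=\theta B-H^{-1}$. The pair $(\theta B-A,B)$ is congruent to $(I,S)$, so its eigenvalues are $\theta-\lambda_j$, as required. □

The next lemma cuts a space into pieces to which Lemma 3.7(ii) applies. The construction is modelled on the Harder–Narasimhan filtration, with the shift $\theta$ in the role of the slope.

**Lemma 3.8** *Suppose every nonzero quotient $Q$ of $M$ has $\deg Q>0$. Let $D:\mathbb R\to[0,\infty]$ be integrable, and suppose $\deg_tW\le D(t)$ whenever $W$ is graded and $t$ exceeds its $\lambda$-weights. Then $M$ has a realization with $-\log\det B\le\int D\,dt$.*

*Proof* In a nonzero graded subspace, the largest $d$-weight is at most the largest $\lambda$-weight. Otherwise $D$ would be infinite on an interval. Lowering all $d$-weights by a small $\varepsilon$ preserves the hypotheses and makes this inequality strict. By compactness in (2.2), we can let $\varepsilon\to0$ at the end. So we assume strictness.

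Let $q=\dim M$. Consider all chains $0=W_0\subset\dots\subset W_q=M$ of graded subspaces with $\dim W_l=l$. Let $d'_l$, $\lambda'_l$ be the weights of $W_l/W_{l-1}$. With each chain, consider all sequences

$$t_1\le\dots\le t_q\le\infty,\qquad t_l\ge\lambda'_l .$$

Then $t_l\ge\max_{k\le l}\lambda'_k>d'_l$. Maximize

$$P=\prod_{l=1}^q\frac{t_l-\lambda'_l}{t_l-d'_l},$$

where a factor with $t_l=\infty$ equals one. Only finitely many sequences of weights occur, and for each of them $P$ is continuous on a compact set. So the maximum exists. It is at least one, which implies $t_l>\lambda'_l$ at a maximizer. With $l(t)=\#\{l:t_l<t\}$, we obtain

$$\log P=\sum_l\int_{t_l}^\infty\Big(\frac1{t-d'_l}-\frac1{t-\lambda'_l}\Big)dt=\int\deg_tW_{l(t)}\,dt\le\int D\,dt. \tag{3.7}$$

Let $t_{a+1}=\dots=t_b=\theta$ be a maximal run of equal values, and let $Q=W_b/W_a$. If $\theta=\infty$, then $Q$ is a quotient of $M$. A large finite $\theta$ would multiply $P$ by $1+\theta^{-1}\deg Q+O(\theta^{-2})>1$. Hence $\theta$ is finite, and it exceeds all weights of $Q$.

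Let $Q'\subseteq Q$ be graded. We can change the chain between $W_a$ and $W_b$ so that it passes through the preimage of $Q'$, without changing $P$. We can then lower $\theta$ slightly on the steps belonging to $Q'$. Maximality gives $\deg_\theta Q'\le0$. Raising $\theta$ slightly on the whole run gives $\deg_\theta Q\ge0$.

Thus Lemma 3.7(ii) applies to each run. The direct sum of the resulting pairs has $\det B=1/P$, and (3.7) completes the proof. □

We are now ready for the main theorem.

**Theorem 3.9** *For every partition $\pi$, every $\pi$-ordered $d\in\mathbb R^n$ and every nonincreasing $\lambda\in\mathbb R^n$,*

$$\boxed{\ \Delta_\pi(d,\lambda)=\exp\Big(-\int_{-\infty}^\infty\big(D^+(t)+D^-(t)\big)\,dt\Big).\ }$$

*In particular, a normalized pair with these data exists if and only if the integral is finite.*

*Proof* Lemma 3.5 gives $\Delta_\pi\le e^{-\Gamma_\pi}$. For the converse, assume $\Gamma_\pi<\infty$ and take $M$ from Lemma 3.6.

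Among the graded subspaces that maximize $\deg$, choose $W_+$ of least dimension. Among the maximizers that contain $W_+$, choose $W_*$ of greatest dimension. We realize the three factors separately.

Every nonzero quotient of $W_+$ has positive degree. By Lemmas 3.6 and 3.8, $W_+$ has a realization with $-\log\det B\le\int D^+$.

The factor $W_*/W_+$ satisfies the hypotheses of Lemma 3.7(i), so it has a realization with $B=I$.

Every nonzero graded subspace of $Q=M/W_*$ has negative degree. Give the dual space $Q^*$ the dual bases and the negated weights. Its quotients are the duals of the graded subspaces of $Q$, so the nonzero ones have positive degree. Its graded subspaces are duals of quotients of $M$, so Lemma 3.6 bounds their $\deg_t$ by $D^-(-t)$. Apply Lemma 3.8 to $Q^*$ and change the sign of $A$. This realizes $Q$ with $-\log\det B\le\int D^-$.

The direct sum of the three pairs has data $(d,\lambda)$ and $\det B\ge e^{-\Gamma_\pi}$. □

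**Remark 3.10** Shifts between the extreme eigenvalues can contribute to the integral. Let $\pi=(2,2)$, $\lambda=(10,4,0,-2)$ and $d=(4,3,4,3)$. The pair $(\{2,4\},\{2,3\})$ is admissible: in each block, choose a unit vector orthogonal to a top eigenvector of $S$. Hence

$$\Gamma_\pi\ge\int_6^\infty\Big(\frac2{t-3}-\frac1{t-4}-\frac1t\Big)dt=\log\frac43 .$$

Equality is attained by placing

$$\left(\begin{bmatrix}4&6\\6&4\end{bmatrix},I_2\right)\ \text{on the indices }1,3,\qquad\left(\begin{bmatrix}3&3\\3&3\end{bmatrix},\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}\right)\ \text{on the indices }2,4 .$$

So $\Delta_\pi=3/4$, and the interval $(6,10)$ cannot be omitted.

## 4 The Element-wise Case and the Monotone Quantities

Let $\pi=(1,\dots,1)$ and $\lambda_1\ge d_1\ge\dots\ge d_n\ge\lambda_n$. By Schur's theorem, and by testing on diagonal matrices, $(I,J)$ is admissible exactly when $J=\{1,\dots,|I|\}$. Theorem 3.9 becomes

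$$-\log\Delta_\pi=\int_{\lambda_1}^\infty\max_{0\le k\le n}\sum_{i\le k}\Big(\frac1{t-d_i}-\frac1{t-\lambda_i}\Big)dt+\int_{-\infty}^{\lambda_n}\max_{0\le k\le n}\sum_{i>k}\Big(\frac1{d_i-t}-\frac1{\lambda_i-t}\Big)dt .$$

There is a second description, whose proof uses Horn's theorem [9] in place of Theorem 3.1.

**Theorem 4.1** *Let $\pi=(1,\dots,1)$ and $d\in[\lambda_n,\lambda_1]^n$. Then*

$$\Delta_\pi(d,\lambda)=\inf_g\ \prod_{i=1}^n\frac{g(d_i)}{g(\lambda_i)}, \tag{4.1}$$

*where $g$ ranges over the positive concave functions on $[\lambda_n,\lambda_1]$. If $n\ge3$, a normalized pair with data $(d,\lambda)$ and $\det B=\delta$ exists if and only if $0<\delta\le\Delta_\pi(d,\lambda)$.*

*Proof* By Jensen's inequality, the diagonal elements of $X^Tg(\Lambda)X$ are at most $g(d_i)$. Hadamard's inequality gives "$\le$" in (4.1).

The case $\lambda_1=\lambda_n$ is trivial. Suppose next that all $d_i\in(\lambda_n,\lambda_1)$. Linear interpolation of $g$ at the eigenvalues does not increase the product, and we may scale so that $\max g=1$. Then the numerator is bounded away from zero, while the denominator is at most $g(\lambda_1)g(\lambda_n)$. By compactness, there is a positive piecewise affine minimizer $g$.

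Put $\sigma(s)=\int_{\lambda_n}^sg^{-2}$. On an interval where $g$ is affine, $g\sigma$ is affine in $s$, and both $1/g(s)$ and $s/g(s)$ are affine in $\sigma(s)$.

Let $\psi(y)=y$ or $\psi(y)=|y-c|$. The function $g_\varepsilon=g\cdot(1-\varepsilon\psi\circ\sigma)$ is piecewise affine. With brackets denoting jumps,

$$[g_\varepsilon']=(1-\varepsilon\psi\circ\sigma)\,[g']-\varepsilon\,[\psi'\circ\sigma]/g .$$

So $g_\varepsilon$ is positive and concave for small $\varepsilon>0$. Small negative $\varepsilon$ is also allowed if $\psi(y)=y$, or if $c$ is the image under $\sigma$ of a breakpoint of $g$. Minimality gives

$$\sum_i\psi(\sigma(d_i))\le\sum_j\psi(\sigma(\lambda_j)),$$

with equality in those two cases. Thus $\sigma(\lambda)$ majorizes $\sigma(d)$.

By Horn's theorem, there are orthonormal vectors $u_i$ with $u_i^T\sigma(\Lambda)u_i=\sigma(d_i)$. Equality at a breakpoint forces the eigenvalues in the support of each $u_i$ to lie weakly on one side of it. So these eigenvalues and $d_i$ lie in one interval on which $g$ is affine. Consequently, the vectors

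$$x_i=g(d_i)^{1/2}g(\Lambda)^{-1/2}u_i$$

satisfy $x_i^Tx_i=1$ and $x_i^T\Lambda x_i=d_i$, and $\det(X)^2$ equals the product in (4.1).

For general $d$, replace $d_i$ by $(1-\varepsilon)d_i+\varepsilon(\lambda_1+\lambda_n)/2$. By concavity, the new infimum is at least $(1-\varepsilon)^n$ times the old one. Letting $\varepsilon\to0$ in (2.2) proves (4.1).

Finally, let $n\ge3$ and take an extremal $X$. Keep the signs of its entries. Move the squared coordinates of each $x_i$ linearly to the probability vector that is supported on $\{1,n\}$ and gives $\lambda$ the mean $d_i$. The data stay fixed and the final matrix is singular. Hence every value in $(0,\Delta_\pi]$ occurs. □

We return to the block method, with any partition that has $m\ge2$.

**Theorem 4.2** *Let $\mathcal I$ be an open interval, and let $\varphi$ be a symmetric $C^1$ function on $\mathcal I^n$. The following are equivalent.*

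*(i) No block Jacobi step on a normalized pair with spectrum in $\mathcal I$ decreases $\log\det B+\varphi(d)$.*

*(ii) For all $d\in\mathcal I^n$ and all $i,j$ with $d_i>d_j$,*

$$\frac{\partial_i\varphi(d)-\partial_j\varphi(d)}{d_i-d_j}\ \ge\ \max\{0,\ \partial_i\varphi(d)\,\partial_j\varphi(d)\}.$$

*Proof* Consider the $2\times2$ pair with diagonals $(d_1,d_2)$ and $(1,1)$, and off-diagonal elements $\sqrt\kappa\,a$ and $\sqrt\kappa\,b$. Its eigenvalues $\mu_1\ge\mu_2$ satisfy

$$(1-\kappa b^2)(s-\mu_1)(s-\mu_2)=(s-d_1)(s-d_2)-\kappa(a-sb)^2 .$$

Diagonalizing this pair changes the quantity in (i) by $\Psi(\kappa)-\Psi(0)$, where

$$\Psi(\kappa)=\varphi(\mu_1,\mu_2,d_3,\dots,d_n)-\log(1-\kappa b^2).$$

Put $\omega=\mu_1-\mu_2$, $u=a-\mu_1b$ and $v=a-\mu_2b$. Where $\omega>0$, differentiation in $\kappa$ gives

$$\mu_1'=\frac{u^2}{(1-\kappa b^2)\omega},\qquad\mu_2'=-\frac{v^2}{(1-\kappa b^2)\omega},$$

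and therefore

$$(1-\kappa b^2)\,\omega\,\Psi'=\frac{(u-v)^2}{\omega}+u^2\,\partial_1\varphi-v^2\,\partial_2\varphi. \tag{4.2}$$

This quadratic form in $(u,v)$ has determinant $(\partial_1\varphi-\partial_2\varphi)/\omega-\partial_1\varphi\,\partial_2\varphi$. Its value at $(1,1)$ is $\partial_1\varphi-\partial_2\varphi$, and its trace exceeds that value. So it is positive semidefinite exactly when the inequality in (ii) holds at $(\mu_1,\mu_2,d_3,\dots,d_n)$.

Assume (i), and let $d_1>d_2$. Embed the $2\times2$ pair in an otherwise diagonal pair, with its two indices in different blocks. Then $\Psi'(0)\ge0$ for all $a,b$, and hence for all $u,v$. By symmetry of $\varphi$, this gives (ii).

Assume (ii). If the two $2\times2$ matrices are proportional, the step leaves $d$ unchanged and (2.1) applies. Otherwise $\omega>0$ for $0<\kappa\le1$. The $\mu_i$ move monotonically, so they stay in $\mathcal I$, and (4.2) gives $\Psi(1)\ge\Psi(0)$. This settles element-wise steps.

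For a block step, apply the row-cyclic Hari–Zimmermann method to the pivot pair. It converges to a diagonal matrix and the identity [6]. In the limit, $\det B$ and the multiset of diagonal elements agree with those produced by the block step. This proves (i). □

**Corollary 4.3** *Apply the block Jacobi method with any pivot strategy and any kernel algorithm. Let $d^{(k)}_{[1]}\ge\dots\ge d^{(k)}_{[n]}$ be the sorted diagonal of $A^{(k)}$. For $t>\lambda_1$ and $0\le p\le n$, the sequence*

$$L_p^{(k)}=\det B^{(k)}\Big/\prod_{i\le p}\big(t-d^{(k)}_{[i]}\big),\qquad k\ge0,$$

*is nondecreasing. Moreover, $\sum_k|d^{(k+1)}_{[p]}-d^{(k)}_{[p]}|<\infty$ for $1\le p\le n$, so the sorted diagonal converges.*

*Proof* Apply (4.1) to the pivot pair and use (2.1). It follows that $\det B^{(k)}/\prod_ig(d_i^{(k)})$ is nondecreasing for every positive concave $g$.

For $p\ge1$, take $g(s)=\min\{1,(t-s)/(t-c)\}$ with $c=d^{(k+1)}_{[p]}$. Then

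$$\prod_ig(d_i)\le(t-c)^{-p}\prod_{i\le p}(t-d_{[i]}),$$

with equality for $d=d^{(k+1)}$. Hence $L_p^{(k)}\le L_p^{(k+1)}$. The case $p=0$ is (2.1).

Since $L_p^{(k)}\le(t-\lambda_1)^{-p}$, the sequence $\log(t-d^{(k)}_{[p]})=\log L^{(k)}_{p-1}-\log L^{(k)}_p$ is a difference of two bounded monotone sequences. This gives the last assertion. □

The corollary does not assert that the limit is $\lambda$. By [7], that holds under generalized serial strategies, provided the smallest singular values of the leading diagonal blocks of the pivot transformations stay away from zero.

## 5 Conclusions and Future Work

For every partition, we have found the largest $\det B$ that a normalized pair can have when its spectrum and the diagonal of $A$ are given. Every iterate of the block Jacobi method obeys this bound. Since any normalized pair can start the method, the bound cannot be improved.

Two questions remain. For blocks of order one and $n\ge3$, all smaller positive determinants occur, but we have not determined the full set of values for general partitions. It would also be useful to know which diagonals are possible when the condition number of $B$ is prescribed in place of its determinant.
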